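# Large deviations and worst-case error of Nadaraya–Watson kernel smoothing in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n\approx e^{\alpha d}$ samples on the sphere in $d$ dimensions, the Nadaraya–Watson (NW) estimator is predicted to re-scale the argument of a single-index target at any fixed test point. Here, we prove this law and determine how often, and where, it fails. We allow continuous multi-index targets, data that are anisotropic along finitely many directions, and increasing inner-product kernels of exponential type. These are subject to a non-degeneracy condition, which holds for von Mises–Fisher data with a radial basis function kernel. We compute the exact exponent of the probability of a generic deviation, which may be singly or doubly exponentially small, and of the fraction of test points at which a typical training set produces it. For uniform data and a radial basis function kernel, we obtain sharp supremum-norm asymptotics, at every load $\alpha$ but one, for all bounded targets with a dimension-free modulus of continuity. In that model, the pointwise law holds uniformly over the sphere for every continuous link if and only if $\log n-d\alpha_r\to+\infty$, where $\alpha_r$ is the retrieval threshold.

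## I. Introduction

Suppose that we are given a positive kernel $k$ and $n$ labeled examples $\mathcal D=\{(x_\mu,f(x_\mu))\}_{\mu=1}^n$ of a scalar function on $\mathbb R^d$. The NW estimator predicts by a weighted vote,

$$\hat f(x)=\frac1{Z(x)}\sum_{\mu=1}^nk(x,x_\mu)f(x_\mu),\qquad Z(x)=\sum_{\mu=1}^nk(x,x_\mu).\tag{1}$$

Zavatone-Veth and Pehlevan [1] observed that the weights $k(x,x_\mu)/Z(x)$ are those of a random energy model (REM) [2, 3]. They took inputs uniform on $\mathbb S^{d-1}(\sqrt d)$, the radial basis function (RBF) kernel $e^{\beta\langle x,x'\rangle}$, a target $g(\langle w,x\rangle/d)$, and $n=e^{\alpha d}$. A non-rigorous saddle-point argument then gives, at a fixed test point with $\rho=\langle w,x\rangle/d$,

$$\hat f(x)\to g(r_*\rho),\qquad r_*=\min\{r(\beta),r_c\},\qquad r(b)=\frac{\sqrt{1+4b^2}-1}{2b},\qquad r_c=\sqrt{1-e^{-2\alpha}}.\tag{2}$$

This law does not say how unlikely a different prediction is. Nor does it control the worst-case error $\sup_x|f(x)-\hat f(x)|$, for which the test point may depend on the data. Ref. [1] notes the lack of rigorous large deviations results when $d$ and $n$ diverge together, and leaves open anisotropic data, multi-index targets and other kernels.

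In fixed dimension, the large deviations [4] and exact uniform error rates [5] of the NW estimator are classical. The same weights define softmax attention. Bruno et al. [6] find its limit laws at a fixed query in fixed dimension, and Yang [7] obtains a long-context limit for Gaussian keys that is uniform in the query. When $n=e^{\alpha d}$, Biroli and Mézard [8] describe the typical fluctuations of $Z(x)$ at a fixed point, building on Ben Arous et al. [9]. Fedrigo et al. [10] give the large deviations of the REM free energy. Closest in spirit to our worst-case analysis is the work of Lucibello and Mézard [11] on dense associative memories. We take from them the idea of comparing one training point with the free energy of all the others. The retrieval threshold and the spherical caps that appear below are their capacity and their basins of attraction.

In this note, we strengthen (2) in three steps. Theorem 1 gives the exact large deviations exponents of the prediction, for anisotropic data and kernels that satisfy two non-degeneracy conditions. Theorem 2 describes the predictions of the same models at all test points at once. Theorem 3 returns to uniform data and the RBF kernel, drops all index structure, and gives sharp asymptotics in the supremum norm.

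Throughout, $d\to\infty$ with $d^{-1}\log n\to\alpha\in(0,\infty)$, and "w.h.p." means with probability tending to one. We use standard facts about nets, and the inequalities of Chernoff, Bernstein, Lévy and Slepian, as found in [12].

## II. Large deviations analysis for anisotropic data

Fix $m$ orthonormal directions, and let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. We write test and training points as

$$x=\sqrt d\,\big(\rho,\sqrt{1-|\rho|^2}\,\zeta\big),\qquad x_\mu=\sqrt d\,\big(q_\mu,\sqrt{1-|q_\mu|^2}\,\xi_\mu\big),$$

where $\rho,q_\mu\in\mathbb B$ and $\zeta,\xi_\mu$ are unit vectors in $\mathbb R^{d-m}$. The training points are independent, with density proportional to $e^{dU(q)}$ relative to the uniform measure. The labels and kernel are

$$f(x_\mu)=g(q_\mu),\qquad k(x,x_\mu)=e^{dH(\langle x,x_\mu\rangle/d)}.$$

The functions $U$, $g$ and $H$ are continuous and independent of $d$, and $H$ is strictly increasing. The model of [1] has $m=1$, $U=0$ and $H(t)=\beta t$. A linear $U$ gives von Mises–Fisher data.

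Seen from $x$, a training point is described by its *state* $\omega_\mu=(q_\mu,\langle\zeta,\xi_\mu\rangle)$ in $\Omega=\mathbb B\times[-1,1]$. Its kernel value is $e^{dh_\rho(\omega_\mu)}$, where

$$h_\rho(q,u)=H\Big(\langle\rho,q\rangle+u\sqrt{(1-|\rho|^2)(1-|q|^2)}\Big).$$

For every $\zeta$, the state has density proportional to $e^{dU(q)}(1-|q|^2)^{(d-m-2)/2}(1-u^2)^{(d-m-3)/2}$. It therefore obeys a large deviation principle with the continuous rate $S:\Omega\to[0,\infty]$ given by

$$S(q,u)=I(q)+s(u),\qquad s(u)=-\tfrac12\log(1-u^2),\qquad I(q)=s(|q|)-U(q)+\text{const},$$

with the constant chosen so that $\min I=0$. We write $S(B)=\inf_BS$. We will need the REM free energy at every load $a$, and not only at $\alpha$:

$$\phi_a(\rho)=\max_{S(\omega)\le a}\{h_\rho(\omega)+a-S(\omega)\},\qquad\phi=\phi_\alpha.\tag{3}$$

We make two assumptions, which exclude first-order transitions.

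**(A1)** Every local minimum of $I$ is global.

**(A2)** For each $\rho\in\mathbb B$ and $a\in(0,\alpha]$, all maximizers in (3) have the same label $g(q)$.

Both hold whenever $U$ and $H$ are concave. Indeed, in the variables $(q,v)$ with $v=u\sqrt{1-|q|^2}$, the argument of $H$ is linear, and $S=-\frac12\log(1-|q|^2-v^2)-U(q)+\text{const}$ is strictly convex.

By (A1), $\{S\le a\}$ is the closure of $\{S<a\}$ for each $a>0$. Hence $\phi_a(\rho)$ is jointly continuous. It is also strictly increasing in $a$. We write $g_*(\rho)$ for the label in (A2) at $a=\alpha$; it is continuous in $\rho$ by compactness.

Call $y$ *generic* if it is not a local maximum value of $g$, either on $\mathbb B$ or on $\{I\le\alpha\}$. All but countably many $y$ are generic. For fixed $\rho$ and $y<\max g$, set

$$h_y=\max_{g(q)\ge y}h_\rho(q,u),\qquad a_y=\sup\big(\{0\}\cup\{a\in(0,\alpha]:\phi_a(\rho)\le h_y\}\big).$$

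**Theorem 1.** *Assume (A1) and (A2). At a test point $x$ chosen independently of the data, with fixed $\rho$, we have $\hat f(x)\to g_*(\rho)$ in probability.*

*Suppose further that $|\rho|<1$ and that $y\in(g_*(\rho),\max g)$ is generic. Let $P_d=\mathbb P_{\mathcal D}(\hat f(x)\ge y)$, and let $V_d$ be the fraction of directions $\zeta$ at which $\hat f\ge y$, for the given training set. Then, with $\min\emptyset=\infty$,*

$$-\frac1d\log P_d\to J=\min\{S(\omega)-\alpha:\ g(q)\ge y,\ h_\rho(\omega)\ge\phi(\rho)\}>0,\tag{4}$$

$$\frac1d\log\log\frac1{P_d}\to\alpha-a_y,\tag{5}$$

$$-\frac1d\log V_d\to J_{\mathcal D}=\min\{S(\omega)-\alpha:\ g(q)\ge y,\ h_\rho(\omega)\ge\phi(\rho),\ I(q)\le\alpha\},\tag{6}$$

*where the last limit is in probability.*

Lower tails follow on replacing $g$ by $-g$. If $h_y>\phi(\rho)$, one well-placed training point can outvote all the others, and $J$ is finite. If $h_y<\phi(\rho)$, exponentially many points must be moved, and (5) shows that the probability is doubly exponentially small.

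To prove the theorem, we first control the kernel sums up to events of doubly exponentially small probability. Define the continuous function

$$\Psi_a(\rho,\omega)=h_\rho(\omega)+(a-S(\omega))_+-\phi_a(\rho).$$

A state with $\Psi_a\ge0$ is either a maximizer in (3), or has $S>a$ and $h_\rho\ge\phi_a(\rho)$.

**Lemma 1.** *Fix $a\in(0,\alpha]$ and $\varepsilon>0$. There is $c>0$ such that for large $d$, outside an event of probability at most $\exp(-e^{d(\alpha-a+c)})$, every test point $x$ and every $B\subset\Omega$ satisfy*

$$Z(x)\ge e^{d[\alpha-a+\phi_a(\rho)-\varepsilon]},\qquad\sum_{\mu:\,\omega_\mu\in B}k(x,x_\mu)\le e^{d[\alpha-a+\phi_a(\rho)+\sup_B\Psi_a(\rho,\cdot)+\varepsilon]}.\tag{7}$$

*In particular, the training points with $\Psi_a\le-3\varepsilon$ have total weight at most $e^{-d\varepsilon}$.*

*Proof.* Choose $\delta$ so small that $(a-S)_+$ and every $h_\rho$ vary by at most $\varepsilon/4$ on each ball of radius $2\delta$ in $\Omega$. Cover $\Omega$ by finitely many relatively open balls $O$ of radius $\delta$. For a fixed $\zeta$, the number $N$ of states in $O$ is binomial, with mean $e^{d[\alpha-S(O)+o(1)]}$. Chernoff's bounds give

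$$\mathbb P(N\ge K)\le e^{-K}\quad\text{for }K\ge e^2\,\mathbb EN,\qquad\mathbb P(N\le\mathbb EN/2)\le e^{-\mathbb EN/8}.\tag{8}$$

Take a union bound over the balls and over a $\delta$-net of directions $\zeta$, which has $e^{O(d)}$ points. With the stated probability, at every point of the net,

$$N\le e^{d[\alpha-a+(a-S(O))_++\varepsilon/4]}\ \text{ for all }O,\qquad N\ge\mathbb EN/2\ \text{ whenever }S(O)<a.$$

Moving an arbitrary $\zeta$ to the net moves each state by at most $\delta$. Summing the upper bounds over the balls therefore gives the second part of (7). For the first part, take a ball containing a maximizer $\omega_*$ of (3). It has $S(O)\le S(\omega_*)$, and $S(O)<a$ by (A1), so the lower bound on its count suffices. ∎

Now fix $x$ and take $a=\alpha$. For each $\eta>0$, a union bound shows that w.h.p. all states lie in $\{S\le\alpha+\eta\}$. As $\eta\downarrow0$, the maximum of $\Psi_\alpha$ on this set tends to zero, and the compact sets $\{S\le\alpha+\eta,\ \Psi_\alpha\ge-\eta\}$ decrease to the set of maximizers. Lemma 1 thus gives the pointwise law

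$$d^{-1}\log Z(x)\to\phi(\rho),\qquad\hat f(x)\to g_*(\rho)\qquad\text{in probability.}\tag{9}$$

By symmetry, the distributions of these variables do not depend on $\zeta$.

We next describe how a single training point takes over the vote. Fix $\rho$, $\varepsilon>0$, and a nonempty open box $O=O_1\times O_2\subset\Omega$ on which $h_\rho\ge\phi(\rho)+2\varepsilon$. Say that $\mu$ *captures* $\zeta$ if

$$\omega_\mu\in O\qquad\text{and}\qquad\sum_{\nu\ne\mu}k(x,x_\nu)\le e^{d[\phi(\rho)+\varepsilon]}.$$

In that case $\hat f(x)$ is exponentially close to $g(q_\mu)$, and no other index captures $\zeta$.

**Lemma 2.** *A fixed direction is captured with probability $(1-o(1))\,n\mathbb P(\omega_1\in O)$. If $I<\alpha$ somewhere on $O_1$, the fraction of captured directions is $(1+o_{\mathbb P}(1))\,n\mathbb P(\omega_1\in O)$.*

*Proof.* The two conditions for capture are independent, and the second holds w.h.p. by (9). Summing over the disjoint events indexed by $\mu$ proves the first claim.

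Let $V$ be the captured fraction, and let $V'=\#\{\mu:q_\mu\in O_1\}\,\mathbb P(u\in O_2)$. Then $V\le V'$, and the first claim gives $\mathbb EV=(1-o(1))\mathbb EV'$. Hence $(V'-V)/\mathbb EV'\to0$ in probability. The binomial count in $V'$ has diverging mean, so $V'/\mathbb EV'\to1$ in probability. ∎

*Proof of (4) and (6).* On the event of Lemma 1 with $a=\alpha$, and for large $d$, the inequality $\hat f(x)\ge y$ forces some state to lie in

$$F_\varepsilon=\{\Psi_\alpha\ge-3\varepsilon,\ g\ge y-\varepsilon\}.$$

Thus $P_d\le n\mathbb P(\omega_1\in F_\varepsilon)+\exp(-e^{cd})$. The compact sets $F_\varepsilon$ decrease to $F_0$, so $S(F_\varepsilon)\uparrow S(F_0)$. Since $y>g_*(\rho)$, the set $F_0$ contains no maximizer. It therefore equals $\{h_\rho\ge\phi(\rho),\ g\ge y\}$ and lies in $\{S>\alpha\}$. This gives $J>0$ and the required upper bound on $P_d$.

W.h.p. every training point also has $I(q_\mu)\le\alpha+\varepsilon$. Then $V_d$ is at most the fraction of directions for which some state lies in $F_\varepsilon\cap\{I\le\alpha+\varepsilon\}$. The mean of that fraction is at most $n$ times the probability of this set. Markov's inequality gives the required upper bound on $V_d$.

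For the lower bounds, suppose that the relevant minimum is finite and attained at $(q,u)$, so that $|q|,|u|<1$. Raising $u$ slightly makes $h_\rho>\phi(\rho)$, because $|\rho|<1$ and $H$ is strictly increasing. By genericity we can then move $q$ slightly to make $g(q)>y$. For (6), we do this within $\{I\le\alpha\}$ and then use (A1) to make $I(q)<\alpha$. These moves change $S$ arbitrarily little. Lemma 2, applied to a small box around the resulting state, gives both lower bounds. ∎

*Proof of (5).* We begin with the upper bound on $P_d$. If $a_y=\alpha$, it suffices that $P_d\to0$. Otherwise, fix $a\in(a_y,\alpha]$. We claim that no state has both $\Psi_a\ge0$ and $g\ge y$.

Such a state $\omega$ would have $h_\rho(\omega)\le h_y<\phi_a(\rho)$, and so would be a maximizer at load $a$. Let $b$ be the largest load in $[a,\alpha]$ at which it is a maximizer. Then $b<\alpha$, because $g_*(\rho)<y$. Maximizers at loads $b'\in(b,\alpha]$ have a strictly larger value of $h_\rho-S$, and hence have $b<S\le b'$. As $b'\downarrow b$, they accumulate at a maximizer $\omega'$ at load $b$ with $S(\omega')=b$. Then $h_\rho(\omega')=\phi_b(\rho)>h_y$, so the label of $\omega'$ is below $y$. This contradicts (A2) at load $b$.

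By compactness, $\{\Psi_a\ge-3\varepsilon,\ g\ge y-\varepsilon\}$ is empty for small $\varepsilon$. Lemma 1 now gives $P_d\le\exp(-e^{d(\alpha-a)})$, and we let $a\downarrow a_y$.

We turn to the lower bound. The event that all $n$ labels exceed $y$ has probability at least $e^{-Cdn}$, which settles the case $a_y=0$. Otherwise, fix $0<a<a_y$, so that $\phi_a(\rho)<h_y$. By genericity, there are $\varepsilon>0$ and a nonempty open set $O$ on which $g\ge y+\varepsilon$ and $h_\rho\ge\phi_a(\rho)+\varepsilon$. Let $K=\lceil e^{d(\alpha-a)}\rceil$. Require the first $K$ states to lie in $O$, and all the others to lie in $\{S\le a\}$. This event has probability at least

$$e^{-CdK}\big(1-e^{-d[a-o(1)]}\big)^n\ge\exp\big(-e^{d[\alpha-a+o(1)]}\big).$$

Conditionally on it, the expected kernel sum of the last $n-K$ points is at most

$$2n\,\mathbb E\big[e^{dh_\rho}\mathbf 1_{\{S\le a\}}\big]\le e^{d[\alpha-a+\phi_a(\rho)+o(1)]},$$

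by Laplace's method. The first $K$ points contribute at least $e^{d[\alpha-a+\phi_a(\rho)+\varepsilon]}$. By Markov's inequality, $\hat f(x)\ge y$ with conditional probability tending to one. Letting $a\uparrow a_y$ completes the proof. ∎

## III. Worst-case generalization error

We now ask which predictions a typical training set makes anywhere on the sphere. These form the random set

$$G_d=\{(\rho(x),\hat f(x)):x\in\mathbb S^{d-1}(\sqrt d)\}.$$

The pointwise law suggests that $G_d$ approaches the graph of $g_*$, but the limit can be a solid region. Let

$$\mathcal A=\{(\rho,q):\ I(q)\le\alpha,\ h_\rho(q,1)\ge\phi(\rho)\},$$

and define $\mathcal A^\circ$ in the same way with strict inequalities. The first condition says that training points with overlaps $q$ exist. The second says that such a point can outvote the rest when the test direction is aligned with it. For $\mathcal C\subset\mathbb B\times\mathbb B$, let $\Gamma(\mathcal C)$ be the graph of $g_*$ together with the vertical segments from $(\rho,g_*(\rho))$ to $(\rho,g(q))$ for all $(\rho,q)\in\mathcal C$.

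**Theorem 2.** *Assume (A1) and (A2). For every $\varepsilon>0$, w.h.p. each point of $G_d$ is within $\varepsilon$ of $\Gamma(\mathcal A)$, and each point of $\Gamma(\mathcal A^\circ)$ is within $\varepsilon$ of $G_d$.*

*If $\mathcal A$ is the closure of $\mathcal A^\circ$, then, in probability, $G_d\to\Gamma(\mathcal A)$ in Hausdorff distance and*

$$\sup_x|f(x)-\hat f(x)|\to\max\Big\{\max_{\rho\in\mathbb B}|g(\rho)-g_*(\rho)|,\ \max_{(\rho,q)\in\mathcal A}|g(\rho)-g(q)|\Big\},\tag{10}$$

*where the second term is omitted if $\mathcal A$ is empty.*

*Proof.* Fix $\eta>0$. By Lemma 1, w.h.p. every test point admits two states, each with $\Psi_\alpha\ge-3\eta$ and $I\le\alpha+\eta$, whose labels satisfy

$$g(q)-\eta\le\hat f(x)\le g(q')+\eta.$$

The pairs $(\rho,y)$ that admit two such states, with $y$ in place of $\hat f(x)$, form a compact set. As $\eta\downarrow0$, these sets decrease to the corresponding set for $\eta=0$. A state with $\Psi_\alpha\ge0$ and $I\le\alpha$ either has label $g_*(\rho)$ or has $(\rho,q)\in\mathcal A$. The limiting set thus lies in $\Gamma(\mathcal A)$, which proves the first inclusion.

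For the second inclusion, total boundedness lets us treat one point of $\Gamma(\mathcal A^\circ)$ at a time. By (9), w.h.p. some test point with overlaps $\rho$ has a prediction close to $g_*(\rho)$. If $(\rho,q)\in\mathcal A^\circ$, Lemma 2 applied to a small box around $(q,1)$ provides another such test point, with a prediction close to $g(q)$. The sphere of directions $\zeta$ is connected and $\hat f$ is continuous, so all intermediate values are attained as well.

Finally, if $\mathcal A^\circ$ is dense in $\mathcal A$, then $\Gamma(\mathcal A^\circ)$ is dense in $\Gamma(\mathcal A)$, by continuity of $g$ and $g_*$. This gives Hausdorff convergence. Maximizing $|g(\rho)-y|$ over $G_d$ gives (10). ∎

## IV. The radial basis function kernel

We now evaluate these formulas for $H(t)=\beta t$. For von Mises–Fisher data, with $U(q)=\langle\theta,q\rangle$, a Lagrange multiplier in the variables $(q,v)$ gives

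$$g_*(\rho)=g\Big(\frac{r(A)}A(\theta+b\rho)\Big),\qquad A^2=|\theta|^2+b^2+2b\langle\theta,\rho\rangle.$$

Here $b$ is the largest number in $(0,\beta]$ for which the maximizer of $(b/\beta)h_\rho-S$ has $S\le\alpha$, and $r(A)/A=1$ at $A=0$. Anisotropy thus shifts the argument of the link as well as re-scaling it.

From here on we take $U=0$. Then $g_*(\rho)=g(r_*\rho)$, which proves (2), and $\phi=\alpha+\beta r_*-s(r_*)$ does not depend on $\rho$. Set

$$\tau=\phi/\beta,\qquad\beta_c=\frac{r_c}{1-r_c^2},\qquad\alpha_r(b)=b\,[1-r(b)]+s(r(b)).\tag{11}$$

In the condensed phase $\beta\ge\beta_c$ we have $r_*=r_c=\tau$. Otherwise $r_*<r_c<\tau$. Since $\phi$ increases with the load and equals $\beta$ at $\alpha_r(\beta)$, we have $\tau<1$ exactly in the retrieval phase $\alpha<\alpha_r(\beta)$.

Consider first the tails at $\rho=0$, for $m=1$ and a strictly increasing link. Take $y=g(p)$ with $0<p<1$ and $p\ne r_c$. If $p^2+\tau^2<1$, then

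$$J=-\tfrac12\log(1-p^2-\tau^2)-\alpha,$$

while $J_{\mathcal D}=J$ for $p<r_c$ and $J_{\mathcal D}=\infty$ for $p>r_c$. If $p^2+\tau^2>1$, then $P_d=\exp(-e^{d[\alpha-a_y+o(1)]})$, with

$$a_y=\begin{cases}\log(1/p),&\sqrt{1-p^2}\le r(\beta),\\ \alpha_r(\beta)-\beta\big(1-\sqrt{1-p^2}\big),&\text{otherwise.}\end{cases}$$

Consider next the worst case, for any $m$. If $\tau>1$, then $\mathcal A$ is empty and (2) holds uniformly. If $\tau<1$, lift $\rho$ and $q$ to the unit hemisphere in $\mathbb R^{m+1}$. Then $\mathcal A$ consists of the pairs with $|q|\le r_c$ whose lifts are within angle $\vartheta=\arccos\tau$. Moving $\rho$ towards $q$, and then shrinking $q$, makes both inequalities strict. Hence (10) applies.

For the single-index linear link $g(q)=q$ and $\tau<1$, the result is

$$\sup_x|f(x)-\hat f(x)|\to\max\Big\{1-r_*,\ 2\sin\tfrac\vartheta2\,\cos\big[(\tfrac\vartheta2-\arcsin r_c)_+\big]\Big\}.$$

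This changes the preferred bandwidth. The pointwise bias $1-r_*$ is smallest in the condensed phase, where it is approximately $\frac12e^{-2\alpha}$ at large load. The worst-case error there is approximately $e^{-\alpha}$. Just outside the retrieval phase, at $\beta\approx e^{2\alpha-1}$, the worst-case error falls to approximately $\frac e2e^{-2\alpha}$.

Theorem 2 also gives the effect of an adversarial perturbation. Take the linear link and a fixed test point $x_0\perp w$, and use $w$ and $x_0$ as the $m=2$ directions. A pair in $\mathcal A$ with $\rho_2\ge\cos\epsilon$ exists exactly when $|q|\le r_c$ and $q_2\ge\cos(\epsilon+\vartheta)$. For $\tau<1$ and $0<\epsilon<\pi/2-\vartheta$, the largest prediction within angle $\epsilon$ of $x_0$ therefore tends to

$$\max\Big\{r_*\sin\epsilon,\ \sqrt{\big[r_c^2-\cos^2(\epsilon+\vartheta)\big]_+}\Big\}.$$

Here Hausdorff convergence suffices because the expression is continuous in $\epsilon$. For small $\epsilon$, the response is linear in the un-condensed phase, but of order $\sqrt\epsilon$ in the condensed phase.

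## V. General target functions

For uniform data and the RBF kernel, we can dispense with index structure and also resolve exponentially small errors. In this section, distances on the sphere are divided by $\sqrt d$. The target may depend on $d$. We assume only that $|f|\le1$ and that $f$ has a modulus of continuity $\varpi$ that is independent of $d$.

With $z$ uniform on the sphere, define

$$f_b(x)=\frac{\mathbb E\,e^{b\langle x,z\rangle}f(z)}{\mathbb E\,e^{b\langle x,z\rangle}},\qquad\kappa_x(z)=e^{\beta(\langle x,z\rangle-d)},\qquad\lambda_j=n\,\mathbb E\,\kappa_x(z)^j,$$

and let $\beta_*=\min\{\beta,\beta_c\}$, so that $r(\beta_*)=r_*$. The overlap $t=\langle x,z\rangle/d$ has density proportional to $(1-t^2)^{(d-3)/2}$, so Laplace's method gives

$$\lambda_j=(1+o(1))\,\frac{n\,e^{-d\alpha_r(j\beta)}}{\sqrt{1-r(j\beta)^4}}.\tag{12}$$

The function $\alpha_r$ is strictly increasing, since $\alpha_r'=1-r$.

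**Theorem 3.** *For uniform data, the RBF kernel with fixed $\beta>0$, and targets as above, the following hold.*

*(a) If $\alpha<\alpha_r(\beta)$, then for $F=f$ and for $F=f_{\beta_*}$,*

$$\|\hat f-F\|_\infty=\max\Big\{\|f_{\beta_*}-F\|_\infty,\ \max_\mu\max_{x:\,\langle x,x_\mu\rangle\ge\tau d}|f(x_\mu)-F(x)|\Big\}+o_{\mathbb P}(1).$$

*(b) If $\alpha_r(\beta)\le\alpha<\alpha_r(2\beta)$, then*

$$\|\hat f-f_\beta\|_\infty=\frac1{1+\lambda_1}\Big[\max_\mu|f(x_\mu)-f_\beta(x_\mu)|+o_{\mathbb P}(1)\Big].$$

*(c) If $\alpha>\alpha_r(2\beta)$, then*

$$\|\hat f-f_\beta\|_\infty=\frac{\sqrt{\lambda_2\,d\log d}}{\lambda_1}\Big[\|f_{2\beta}-f_\beta\|_\infty+o_{\mathbb P}(1)\Big].$$

The "generalization" phase of [1] thus contains a further transition, at $\alpha_r(2\beta)$. Below it, the leading deviation from the population smoother $f_\beta$ is a spike at a training point. Above it, the leading deviation is the maximum of an approximately Gaussian field.

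We use two facts about $f_b$, for fixed $b>0$. First, it has modulus of continuity $\varpi$, because the planar rotation taking $x$ to $x'$ moves no point farther than it moves $x$. Second, for each $\varepsilon>0$ there are $c,\eta_0>0$ such that, for large $d$ and all $x$,

$$\mathbb P\big(|f(z)-f_b(x)|>\varepsilon\ \big|\ t\big)\le e^{-cd}\qquad\text{when }|t-r(b)|\le\eta_0.\tag{13}$$

To see this, note that given $t$, the point $z$ is uniform on a sphere of dimension $d-2$. By Lévy's inequality, $f$ concentrates there around its median, which is equicontinuous in $t$. Under the tilt $e^{bdt}$ we have $t\to r(b)$. Hence $f_b(x)$ is within $o(1)$ of the median at $r(b)$, uniformly in $x$.

*Proof of (a).* Apply Lemma 1 with $m=0$, so that the state is $t$. Then $\Psi_\alpha\ge0$ exactly on $\{r_*\}\cup[\tau,1]$. For any $\eta>0$, w.h.p. and at every $x$, all but $o(1)$ of the weight therefore lies on points with $|t-r_*|\le\eta$ or $t\ge\tau-\eta$.

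Call a training point *bad* for $x$ if $|t-r_*|\le2\eta$ and its label differs from $f_{\beta_*}(x)$ by more than $\varepsilon$. By (13), the expected number of bad points is at most

$$e^{d[\alpha-s(r_*)-c+O(\eta)]},\tag{14}$$

where $c$ does not depend on $\eta$.

If $\beta<\beta_c$, decrease $c$ so that $c<\alpha-s(r_*)$, and take $\eta$ small. By (8), w.h.p. every point of an $\eta$-net has at most $e^{d[\alpha-s(r_*)-c/2]}$ bad points. At an arbitrary $x$, consider the points with $|t-r_*|\le\eta$ and label error above $\varepsilon+\varpi(\eta)$. They are bad for the nearest net point, so their kernel sum is at most $e^{d[\phi+\beta\eta-c/2]}$. This is negligible against $Z(x)$, by (7). If $\beta\ge\beta_c$, the band $|t-r_*|\le\eta$ already lies in $\{t\ge\tau-\eta\}$.

In either case, $\hat f(x)$ is within $\varepsilon+\varpi(\eta)+o(1)$ of a convex combination of $f_{\beta_*}(x)$ and of labels with $t\ge\tau-\eta$. Replacing $\tau$ by $\tau\pm\eta$ changes the second term in (a) by at most $\varpi(O(\eta))$. This proves the upper bound.

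For the first term of the lower bound, take a deterministic $x$ that maximizes $|f_{\beta_*}-F|$. W.h.p. no training point has $t>r_c+\eta$. If $\beta<\beta_c$, this rules out $t\ge\tau-\eta$ for small $\eta$. If $\beta\ge\beta_c$, then (14) tends to zero, so w.h.p. there are no bad points. In both cases $\hat f(x)-f_{\beta_*}(x)\to0$ in probability.

For the second term, choose measurably a point $x(z)$ that maximizes $|f(z)-F(x)|$ subject to $\langle x,z\rangle\ge(\tau+\eta)d$. Let $x_\mu$ be the training point with the largest such maximum, breaking ties by independent uniform marks. By (9), the probability $\pi_d$ that $n-1$ points have kernel sum above $e^{d[\phi+\beta\eta/2]}$ at a given test point tends to zero. A training point whose score has quantile $b$ is selected with probability $b^{n-1}$. The probability that the other points exceed this bound at $x(x_\mu)$ is therefore at most

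$$n\int_0^1\min\{b^{n-1},\pi_d\}\,db\le n\sqrt{\pi_d}\int_0^1b^{(n-1)/2}\,db\le2\sqrt{\pi_d}.$$

The selected point has kernel value at least $e^{d[\phi+\beta\eta]}$ there. Hence w.h.p. $\hat f(x(x_\mu))=f(x_\mu)+o(1)$, and we let $\eta\downarrow0$. ∎

*Proof of (b).* By (12), $\lambda_2$ is exponentially small and $\lambda_1\ge e^{-o(d)}$. Choose $\delta>0$ so that $n^2\,\mathbb P(t>1-4\delta)\le e^{-d}$ for large $d$. W.h.p. no two training points have overlap above $1-4\delta$. By the triangle inequality, no test point then has overlap above $1-\delta$ with two of them.

Let $\tilde\kappa_x=\min\{\kappa_x,e^{-\beta\delta d}\}$ and $\varphi\in\{1,f\}$. A net of mesh $n^{-2}$ has $e^{O(d^2)}$ points, and $\tilde\kappa_x$ is $\beta d$-Lipschitz in $x$. Bernstein's inequality on this net gives, w.h.p.,

$$\sup_x\Big|\sum_\mu\tilde\kappa_x(x_\mu)\varphi(x_\mu)-n\,\mathbb E\tilde\kappa_x\varphi\Big|\le C\big(d\sqrt{\lambda_2}+d^2e^{-\beta\delta d}+d/n\big).$$

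Moreover, $n\,\mathbb E(\kappa_x-\tilde\kappa_x)\le e^{-d}$. The clipping can affect only the nearest neighbor $x_\nu$ of $x$. Uniformly in $x$, we conclude that

$$\sum_\mu\kappa_x(x_\mu)\varphi(x_\mu)=n\,\mathbb E\kappa_x\varphi+\kappa_x(x_\nu)\varphi(x_\nu)+O(e^{-cd}).$$

Taking the ratio of these two sums gives

$$(1+\lambda_1)\big[\hat f(x)-f_\beta(x)\big]=\frac{(1+\lambda_1)\,\kappa_x(x_\nu)}{\lambda_1+\kappa_x(x_\nu)}\big[f(x_\nu)-f_\beta(x)\big]+o(1).\tag{15}$$

The prefactor on the right is at most one, and equals one at $x=x_\nu$. It tends to zero uniformly when $x$ is at least a fixed distance from $x_\nu$. Since $f_\beta$ has modulus $\varpi$, (b) follows. ∎

*Proof of (c).* Now $\lambda_1\ge\lambda_2\ge e^{cd}$. For $\varphi\in\{1,f\}$, define

$$X_x^\varphi=\lambda_2^{-1/2}\sum_\mu\big[\kappa_x(x_\mu)\varphi(x_\mu)-\mathbb E\kappa_x\varphi\big],\qquad X_x=X^f_x-f_\beta(x)X_x^1.$$

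These are sums of independent, centered, exponentially small terms, and

$$\hat f(x)-f_\beta(x)=\frac{\sqrt{\lambda_2}\,X_x}{\lambda_1+\sqrt{\lambda_2}\,X_x^1}.\tag{16}$$

Applying (13) with $b=2\beta$ shows that, uniformly in $x$,

$$\operatorname{Var}X_x=\frac{\mathbb E\,\kappa_x^2\,[f-f_\beta(x)]^2}{\mathbb E\,\kappa_x^2}=[f_{2\beta}(x)-f_\beta(x)]^2+o(1).$$

Write $\Delta=\|f_{2\beta}-f_\beta\|_\infty$.

The function $L(b)=\log\mathbb Ee^{bdt}$ is convex, with $L(0)=0$, $L'\le d$ and $L(2\beta)\ge cd$. For points at distance $\ell$, we have $\ell^2/4\le2-\sqrt{4-\ell^2}\le\ell^2/2$, and therefore

$$e^{-\beta d\ell^2/2}\le\frac{\mathbb E\,\kappa_x\kappa_{x'}}{\mathbb E\,\kappa_x^2}=e^{L(\beta\sqrt{4-\ell^2})-L(2\beta)}\le e^{-cd\ell^2/8}.\tag{17}$$

In particular, $\operatorname{Var}(X^\varphi_x-X^\varphi_{x'})\le\beta d\ell^2$.

For the upper bound, take nets $\mathcal N_j$ of mesh $\ell_j=2^{-j}/(\sqrt d\log d)$, for $0\le j\le\lceil2\log_2n\rceil$, with

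$$\log|\mathcal N_j|\le d\log(3/\ell_j)=(\tfrac12+o(1))\,d\log d+jd\log2.$$

Link each point of $\mathcal N_j$ to its nearest point in $\mathcal N_{j-1}$. By Bernstein's inequality, w.h.p. all increments of $X^\varphi$ along the links at every level $j$ are at most

$$C\,2^{-j}\frac{\sqrt{d(j+\log d)}}{\log d}+\frac{Cd^2}{\sqrt{\lambda_2}}.$$

These bounds sum to $O(\sqrt{d/\log d})$. Passing from an arbitrary point to the finest net costs $o(1)$, by the Lipschitz bound on $\kappa_x$. On $\mathcal N_0$, Bernstein's inequality gives, w.h.p.,

$$|X_x|\le(\Delta+o(1))\sqrt{d\log d},\qquad|X^1_x|\le(1+o(1))\sqrt{d\log d}.$$

Since $f_\beta$ varies by $o(1)$ along each chain, both bounds extend to the whole sphere. The denominator in (16) is thus $(1+o(1))\lambda_1$ uniformly, and the upper bound follows.

For the lower bound, fix $\varepsilon>0$. We may assume that $\Delta\ge2\varepsilon$. On a cap of small fixed radius, $X_x$ has standard deviation at least $\Delta-\varepsilon$. By a volume comparison, this cap contains $M$ points at mutual distance at least $(\log d)/\sqrt d$, with $\log M=(\frac12+o(1))\,d\log d$. By (17), the correlations between the corresponding $X_x$ tend to zero uniformly. Slepian's inequality shows that the maximum of a Gaussian vector with this covariance is w.h.p. at least $(\Delta-\varepsilon-o(1))\sqrt{2\log M}$.

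To transfer this bound, we use Proposition 2.1 of Chernozhukov, Chetverikov and Kato [13], in the following special case. Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbb R^M$. Suppose that their coordinates are bounded by $B\ge1$ and have variances in a fixed compact subset of $(0,\infty)$. Then the distribution functions of $\max_jn^{-1/2}\sum_\mu Y_{\mu j}$ and of its Gaussian counterpart differ by at most $C(B^2\log^7(Mn)/n)^{1/6}$.

Here the coordinates are $\sqrt{n/\lambda_2}\,\kappa_x(x_\mu)[f(x_\mu)-f_\beta(x)]$. Thus $B^2/n=4/\lambda_2$ is exponentially small, and the error vanishes. Letting $\varepsilon\downarrow0$ and using (16) completes the proof. ∎

We can now locate the onset of uniformity to within a constant factor in the sample size.

**Corollary.** *For uniform data and the RBF kernel, let the target have a fixed continuous link $g$ that is not constant on $\{|q|\le r_c\}$. Then $\sup_x|\hat f(x)-g(r_*\rho)|\to0$ in probability if and only if $\log n-d\,\alpha_r(\beta)\to+\infty$. The condition is sufficient for every continuous $g$.*

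*Proof.* Some $q$ with $|q|<r_c$ has $g(q)\ne g(r_*q)$, since otherwise iteration would give $g=g(0)$ on that ball. If $\alpha>\alpha_r(\beta)$, then $\mathcal A$ is empty. If $\alpha<\alpha_r(\beta)$, then $(q,q)\in\mathcal A^\circ$. Theorem 2 settles both cases.

If $\alpha=\alpha_r(\beta)$, we use Theorem 3(b), after scaling $g$ so that $|g|\le1$. Given $t$, the overlaps of $z$ have mean $t\rho$ and total variance at most $m/(d-1)$, so $f_\beta\to g(r_*\rho)$ uniformly. W.h.p. some $q_\mu$ is close to $q$, so the maximum in Theorem 3(b) is bounded away from zero. The error therefore vanishes exactly when $\lambda_1\to\infty$, which by (12) is the stated condition. Non-constancy was used only for necessity. ∎

## VI. Conclusions

The re-scaling law (2) describes the NW estimator at a typical test point. We have found the exponents that govern departures from it, and have shown that in the model of [1] it describes the whole fitted function only beyond the retrieval threshold. Below that threshold, each training point controls most of a cap of macroscopic radius, and these caps enter the worst-case error. Belkin, Hsu and Mitra [14] pointed out a related tension between typical accuracy and adversarial fragility for interpolating rules. Equation (15) also resolves the jump in training error predicted in [1]: near the threshold, each training point gives its own label the weight $1/(1+\lambda_1)$.

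Several questions remain. Assumptions (A1) and (A2) exclude first-order transitions, such as those at the decision boundary of a mixture, where subexponential factors can decide the prediction. We have not determined the constant in Theorem 3 at $\alpha=\alpha_r(2\beta)$, where spikes and Gaussian fluctuations compete. Finally, our labels are noiseless and our data are anisotropic in only finitely many directions. Treating a full covariance spectrum would allow a direct comparison with the worst-case behavior of kernel ridge regression.

## Appendix A: Table of notation

| Quantity | This note | Ref. [1] |
|---|---|---|
| test and training overlaps | $\rho,q\in\mathbb B$ | scalars $\rho,q$ |
| rate function of one training point | $S(q,u)$ | $s(r,\theta)$ |
| free energy | $\phi_a(\rho)$ | $\phi(r_*,\theta_*)$, for $a=\alpha$ |
| typical prediction | $g_*(\rho)$ | $g(\rho r_*)$ |
| overlap needed for capture | $\tau$ | $\beta^{-1}\phi$ |
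| retrieval threshold | $\alpha_r(\beta)$ | $\alpha_r$ |

## References

[1] J. A. Zavatone-Veth and C. Pehlevan, Nadaraya–Watson kernel smoothing as a random energy model, arXiv:2408.03769 (2024).

[2] B. Derrida, Random-energy model: An exactly solvable model of disordered systems, Phys. Rev. B **24**, 2613 (1981).

[3] M. Mézard and A. Montanari, *Information, Physics, and Computation* (Oxford University Press, 2009).

[4] A. Mokkadem, M. Pelletier, and B. Thiam, Large and moderate deviations principles for kernel estimators of the multivariate regression, Math. Methods Statist. **17**, 146 (2008).

[5] U. Einmahl and D. M. Mason, An empirical process approach to the uniform consistency of kernel-type function estimators, J. Theoret. Probab. **13**, 1 (2000).

[6] G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy, and P. Rigollet, Scaling limits of long-context transformers, arXiv:2605.08505 (2026).

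[7] N. Yang, Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks, arXiv:2611.40895 (2026).

[8] G. Biroli and M. Mézard, Kernel density estimators in large dimensions, arXiv:2408.05807 (2024).

[9] G. Ben Arous, L. V. Bogachev, and S. A. Molchanov, Limit theorems for sums of random exponentials, Probab. Theory Relat. Fields **132**, 579 (2005).

[10] M. Fedrigo, F. Flandoli, and F. Morandin, A large deviation principle for the free energy of random Gibbs measures with application to the REM, Ann. Mat. Pura Appl. **186**, 381 (2007).

[11] C. Lucibello and M. Mézard, Exponential capacity of dense associative memories, Phys. Rev. Lett. **132**, 077301 (2024).

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[13] V. Chernozhukov, D. Chetverikov, and K. Kato, Central limit theorems and bootstrap in high dimensions, Ann. Probab. **45**, 2309 (2017).

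[14] M. Belkin, D. Hsu, and P. Mitra, Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate, Advances in Neural Information Processing Systems **31** (2018).
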